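\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\PP}{{\mathcal P}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\Av}{{\rm Av}}
\newcommand{\asn}[1]{[\![#1]\!]}
\renewcommand{\Re}{{\rm Re}\,}
\renewcommand{\Im}{{\rm Im}\,}

\title[Regulating an unmeasured output]
{Regulating an unmeasured output of a Schr\"odinger equation with
unknown potential: a sharp square root law}
\author{Claude}
\date{Autonomous unpublished manuscript}

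\keywords{regulator problem, Schr\"odinger equation, unmeasured output,
readability, periodic controller, Weyl function, minimax error}

\begin{document}

\begin{abstract}
We study the regulator problem for a boundary controlled, possibly
anti-stable, one-dimensional Schr\"odinger equation whose complex
potential and boundary coefficient are unknown, and whose regulated
output is not measured. The only sensor is at the actuated end, and the
exogenous frequencies are known. For any weak$^*$ compact set of plants
satisfying the usual nonresonance and detectability conditions, we
construct one finite-dimensional periodic controller, linear over the
reals, that stabilizes all the plants and makes the asymptotic tracking
error as small as desired in the absence of noise. When the output and
the disturbance are at the far end, the conditions hold on every ball of
plants, and we find the optimal performance up to constant factors. Under
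actuator and sensor noise of level $\nu\le1$, the least worst-case error
over all causal controllers is of order $\sqrt\nu$, and our linear
controllers attain this order. In the same configuration and without
noise, one linear time-varying controller of growing order achieves
exact asymptotic regulation for all bounded potentials, with no a priori
bound.
\end{abstract}

\maketitle

\section{Introduction and problem formulation}

In the {\em regulator problem}, an output $y$ of a plant has to follow a
reference $r$ in spite of disturbances, where the reference and the
disturbances are combinations of harmonic signals. There are two
classical ways to solve it. An {\em observer based} controller works even
if $y$ is not measured, but it needs an exact model. An {\em internal
model} controller tolerates modelling errors, but it needs the error
$e=y-r$. Francis and Wonham \cite{FW} proved that this alternative is
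unavoidable for linear time-invariant finite-dimensional systems:
structurally stable regulation requires $e$ to be {\em readable} from the
measurements.

The theory for distributed parameter systems is divided along the same
line. Robust regulators are found in \cite{RW,Paun,Deu16}, and designs
based on the tracking error continue to be developed, see for instance
\cite{LFW,WHHZ}. Outputs that are not measured are treated by
backstepping, for a known plant, by Deutscher \cite{Deu15} for parabolic
equations and by Zhou and Weiss \cite{ZW} for the anti-stable
Schr\"odinger equation. Adaptive backstepping \cite{SK} stabilizes
equations with unknown coefficients. We know of no result that regulates
an unmeasured output of an equation with an unknown potential, or that
says how accurately this can be done.

We answer both questions for the plant of \cite{ZW}, to which we add
actuator and sensor noise $n=(n_1,n_2)\in L^2_{loc}([0,\infty);\C^2)$:
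\begin{equation}\label{plant}
\left\{\begin{array}{l}
z_t=-iz_{xx}+h(x)z+g(x)d_1(t),\qquad 0<x<1,\\[1mm]
z_x(0,t)=-iqz(0,t)+d_2(t),\qquad z_x(1,t)=u(t)+n_1(t),\\[1mm]
y(t)=C_e[z(\cdot,t)],\qquad y_m(t)=z(1,t)+n_2(t).
\end{array}\right.
\end{equation}
The state space is $L^2[0,1]$, with norm $\|\cdot\|$, and $z_0$ denotes
the initial state. The function $g\in L^2[0,1]$ and the bounded linear
functional $C_e$ on $C[0,1]$ are known. Thus $y$ may be any sum of point
values and weighted averages of $z$. The controller receives only $y_m$
and $r$. {\bf The pair $p=(h,q)$ is unknown.} For $R\ge1$ we put
\[
\PP_R=\{(h,q)\in L^\infty(0,1)\times\C\ |\ \|h\|_\infty\le R,\ |q|\le R\}.
\]
With the weak$^*$ topology this is a compact metrizable space. It
contains plants with infinitely many unstable eigenvalues, such as those
with $h=0$ and $q>0$.

The exogenous signals $d=(d_1,d_2)$ and $r$ are
\[
d_1=\sum_{j=1}^J\delta_{1j}w_je^{i\om_jt},\qquad
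d_2=\sum_{j=1}^J\delta_{2j}w_je^{i\om_jt},\qquad
r=\sum_{j=1}^Jr_je^{i\om_jt}.
\]
The distinct real numbers $\om_j$ and the complex numbers
$\delta_{1j},\delta_{2j}$ are known. The amplitudes $w_j,r_j$ are
arbitrary, and $a$ denotes the Euclidean norm of the vector formed by all
of them. Let $\varphi_p(\cdot,\om)$ be the solution of
\begin{equation}\label{ode}
f''+(\om+ih)f=0
\end{equation}
with $f(0)=1$, $f'(0)=-iq$, and put
$b_j(p)=\delta_{2j}-i\delta_{1j}\int_0^1g\varphi_p(\cdot,\om_j)\dd x$.
{\bf We assume that $p$ lies in a known compact set $\PP\subset\PP_R$ on
which, for every $j$,}
\begin{equation}\label{solv}
C_e\varphi_p(\cdot,\om_j)\ne0,\qquad\text{and}\qquad
b_j(p)\ne0\ \text{ unless }\ \delta_{1j}=\delta_{2j}=0.
\end{equation}
These are the nonresonance and detectability conditions of the problem
with known $p$. We speak of the {\em far end case} if
\[
y(t)=z(0,t),\qquad \delta_{1j}=0,\qquad\delta_{2j}=1\quad(1\le j\le J).
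\]
In this case \eqref{solv} holds for every $p$, and we take $\PP=\PP_R$.

Our controllers consist of a static gain and a finite-dimensional system
with generalized sampling and hold. For some times $0=t_0<t_1<\dots$
tending to infinity,
\begin{equation}\label{ctrl}
\left\{\begin{array}{l}
u(t)=-iky_m(t)+v(t),\qquad v(t)={\sf C}_l(t)\xi_l\quad(t_l\le t<t_{l+1}),\\[1mm]
\xi_{l+1}={\sf A}_l\xi_l+\int_{t_l}^{t_{l+1}}{\sf B}_l(t)\,(y_m(t),r(t))\dd t .
\end{array}\right.
\end{equation}
Here $\xi_l$ is a real vector, ${\sf A}_l$ is a real matrix and
${\sf B}_l,{\sf C}_l$ are bounded real matrix functions. We identify $\C$
with $\R^2$, so {\em linear} means linear over $\R$, and complex
conjugation is allowed. The controller is {\em periodic} if these data
repeat in time. The components of $\xi_l$ are called {\em registers}.
Since $y$ is in general only locally square integrable, we measure errors
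and noise by the seminorm
\[
\asn f=\limsup_{t\to\infty}\|f\|_{L^2(t,t+1)}.
\]

{\bf Our objective} is to make $\asn e$ small for all $p\in\PP$ with one
controller. We prove the following.

\smallskip
(a) Under \eqref{solv}, for every $\eps\in(0,1]$ there is a periodic
controller \eqref{ctrl} that exponentially stabilizes every plant in
$\PP$ and gives $\asn e\le\eps a+\gamma_\eps\asn n$, with a finite
$\gamma_\eps$. In the far end case $\gamma_\eps=C/\eps$
(Theorem \ref{thm-reg}).

(b) In the far end case this cannot be improved, even by nonlinear or
infinite-dimensional controllers. The least worst-case error over
$p\in\PP_R$, $a\le1$ and $\asn n\le\nu$ lies between $c\sqrt\nu$ and
$C\sqrt\nu$, for all $\nu\in(0,1]$ (Theorem \ref{thm-sqrt}).

(c) In the far end case, one linear time-varying controller of growing
order gives $\asn e=0$ for all $h\in L^\infty(0,1)$ and $q\in\C$, if the
noise is zero or decays at a prescribed rate (Corollary \ref{cor-exact}).
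\smallskip

Thus, in the far end case, the readability condition is replaced by a
quantitative law. The worst-case error is $O(\nu)$ if the plant is known,
it is of order $\sqrt\nu$ if the plant is unknown, and it stays away from
zero as $\nu\to0$ for complex-linear time-invariant controllers (Remarks
\ref{rem-known} and \ref{rem-lti}). We do not determine the optimal rate
for other outputs. The order and the period of our controllers come from
compactness arguments, and we give no bounds for them.

The reason why regulation is possible is that the transfer function from
$u$ to $y_m$ is a Weyl function, which determines $p$ by the
Borg--Marchenko theorem \cite{Ben,BPW}; see \cite{ALP} for a time domain
version. A linear controller cannot estimate $p$ and then compute gains
from the estimate. It can, however, multiply a stored number by a value of
the transfer function, by sending that number through the plant. The idea
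of evaluating polynomial approximations of a gain in this way is due to
Miller \cite{Mil03,Mil06}, for finite-dimensional plants. Iterations that
use an unknown medium to solve its own inverse problem also occur in
acoustic focusing \cite{Rose}. The balance between probing and performance
is the theme of dual control, and it leads to a square root in stochastic
adaptive control as well \cite{SF}.

Two new steps are needed here. First, the probing has to start on a plant
with infinitely many unknown unstable modes. We use the fact that the
free response has semibounded spectrum, so that its smooth averages can be
predicted without a model. Second, polynomial approximation gives no
control of the noise gain. To obtain $\gamma_\eps=C/\eps$, we show that
the regulator gains solve an infinite linear system whose coefficients can
be measured, and that this system can be solved with a noise gain that is
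independent of the accuracy.

The paper is organized as follows. Sect.~2 collects facts about
\eqref{ode}, and Sect.~3 derives properties of the plant that are uniform
in $p$. In Sect.~4 we stabilize the whole ball $\PP_R$. Sect.~5 develops
the probing procedures and estimates their sensitivity to noise. The
regulator is constructed in Sect.~6, and the lower bound is proved in
Sect.~7.

\section{Some background on the stationary equation}

We fix $R\ge1$ and $k=2R+2$. The positive constants $c,C$ and those in
the symbols $O(\cdot)$ and $\asymp$ never depend on $p$. We often omit the
subscript $p$. We write $\om=\rho^2$, $\lambda_n=n^2\pi^2$ ($n\ge0$) and
\[
\Delta(\om)=-\rho\sin\rho .
\]
Besides $\varphi$, we use the solutions $\vartheta,\alpha,\beta$ of
\eqref{ode} determined by
\[
\vartheta(0)=0,\ \vartheta'(0)=1,\qquad \alpha(1)=1,\ \alpha'(1)=-ik,\qquad
\beta(1)=0,\ \beta'(1)=1,
\]
and the entire functions of $\om$
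\[
D=\varphi'(1)+ik\varphi(1),\quad N=\varphi(1),\quad
E=\vartheta'(1)+ik\vartheta(1),\quad F=\vartheta(1).
\]
Then $\varphi=N\alpha+D\beta$, and the constancy of the Wronskian gives
\begin{equation}\label{bez}
NE-DF=1 .
\end{equation}
For fixed $\om$, these solutions depend continuously on $p\in\PP_R$, with
values in $C^1[0,1]$. Indeed, they are bounded in $H^2(0,1)$, and one can
pass to the limit in \eqref{ode} along any subsequence that converges in
$C^1[0,1]$. The same argument applies if \eqref{ode} has a fixed
right-hand side in $L^2[0,1]$.

The Volterra equation
\begin{equation}\label{volt}
\varphi(x)=\cos\rho x-iq\frac{\sin\rho x}{\rho}
-i\int_0^x\frac{\sin\rho(x-\xi)}{\rho}\,h(\xi)\varphi(\xi)\dd\xi
\end{equation}
and its analogues for the other solutions give the standard estimates
(see \cite[Sect.~1.1]{FY})
\begin{equation}\label{est1}
\begin{array}{l}
\varphi(x)=\cos\rho x+O(|\rho|^{-1}e^{|\Im\rho|x})\qquad(|\om|\ge1),\\[1mm]
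\alpha(x)=\cos\rho(1-x)+O(|\rho|^{-1}e^{|\Im\rho|(1-x)})\qquad(|\om|\ge1),\\[1mm]
|D-\Delta|+|N|+|E|+|F|\le Ce^{|\Im\rho|}\qquad(\om\in\C).
\end{array}
\end{equation}
If $\om=\lambda_n+\zeta$ with $\zeta$ in a bounded set, then
$\rho=n\pi+\zeta/(2n\pi)+O(n^{-3})$. From \eqref{volt} and its derivative
we obtain
\begin{equation}\label{est2}
\begin{array}{l}
\varphi(x)=\cos n\pi x+O(1/n),\\[1mm]
\displaystyle(-1)^nD=-\frac\zeta2+i\Big(k-q-\int_0^1h(x)\cos^2n\pi x\dd x\Big)+O(1/n).
\end{array}
\end{equation}
Since $|\sin\rho|\ge c\min\{1,{\rm dist}(\rho,\pi\Z)\}e^{|\Im\rho|}$, we
have
\begin{equation}\label{est3}
|\Delta(\om)|\ge c\min\big\{|\rho|,\ {\rm dist}(\om,\{\lambda_n\})\big\}\,
e^{|\Im\rho|}.
\end{equation}
By the {\em large circles} we mean the circles $|\om|=(n+\frac12)^2\pi^2$
with $n$ large. On them, for any fixed $\zeta$,
\begin{equation}\label{circ}
|D(\om)|\asymp|\Delta(\om-\zeta)|\asymp|\rho|e^{|\Im\rho|}.
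\end{equation}
An entire function that tends to zero uniformly on the large circles is
zero, by the maximum principle.

The next lemma is the Borg--Marchenko theorem. We include the short
argument of Bennewitz \cite{Ben}, which applies to complex coefficients.

\begin{lemma}\label{lem-BM}
The function $m_p=N_p/D_p$ determines $p\in\PP_R$.
\end{lemma}

\begin{proof}
Suppose that $m_p=m_{p'}$. Since $\varphi/D=m\alpha+\beta$, for each $x$
we have
\[
\frac{\varphi_p}{D_p}\alpha_{p'}-\frac{\varphi_{p'}}{D_{p'}}\alpha_p
=\beta_p\alpha_{p'}-\beta_{p'}\alpha_p .
\]
The right side is entire and the left side is $O(1/|\rho|)$ on the large
circles, so both vanish. Fix a negative $\om$ of large modulus, so that
$\alpha_p,\alpha_{p'}$ have no zeros on $[0,1]$. Differentiating
$\beta_p/\alpha_p=\beta_{p'}/\alpha_{p'}$ gives
$\alpha_p^2=\alpha_{p'}^2$. Hence $\alpha_p=\alpha_{p'}$, and the
potentials coincide. Then $\varphi_p/D_p=\varphi_{p'}/D_{p'}$, so the
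boundary coefficients coincide too.
\end{proof}

\section{Properties of the system to be controlled}

We close the static loop $u=-iky_m+v$. The boundary condition at $x=1$
becomes
\begin{equation}\label{bc}
z_x(1,t)+ikz(1,t)=v(t)+n_1(t)-ikn_2(t).
\end{equation}

\begin{lemma}\label{lem-wp}
The system \eqref{plant} with \eqref{bc} is well-posed. For each $T>0$
there is $C_T$ such that, for all $p\in\PP_R$,
\[
\sup_{0\le t\le T}\|z(t)\|+\|(y,y_m)\|_{L^2(0,T)}
\le C_T\big(\|z_0\|+\|(v,d,n)\|_{L^2(0,T)}\big).
\]
\end{lemma}

\begin{proof}
Consider $z_t=-iz_{xx}+f$ with the inputs $f$, $z_x(0)$, $z_x(1)$ and the
outputs $z$, $z(0)$, $z(1)$, $C_ez$. Its generator is diagonal in the basis
$e_0=1$, $e_n=\sqrt2\cos n\pi x$, with eigenvalues $i\lambda_n$. The scalar
control and observation operators have bounded coefficients in this basis,
so they are admissible \cite[Proposition 5.3.5]{TW}. The entries of the
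transfer function between scalar signals are bounded by
$C\sum_n|s-i\lambda_n|^{-1}$, which tends to zero as $\Re s\to\infty$,
uniformly in $\Im s$; see \cite[Proposition 2.9]{ZW}. The other entries
are $O((\Re s)^{-1/2})$ by admissibility. Our system arises from this one
by a static output feedback whose norm is bounded on $\PP_R$. On $L^2$
with the weight $e^{-st}$, for $s$ real and large enough, the loop gain is
at most $\frac12$ for all $p$. The feedback theory of \cite{W94} and the
Neumann series give the claim.
\end{proof}

We denote the semigroup of this system by $\T^p$. Integration by parts
shows that for $n=0$ and any $\om$,
\begin{equation}\label{green}
\frac{\rm d}{{\rm d}t}\Big(e^{-i\om t}\!\int_0^1\!z\varphi\dd x\Big)
=-ie^{-i\om t}\Big(Nv-Dz(1,t)-d_2+id_1\!\int_0^1\!g\varphi\dd x\Big).
\end{equation}
This extends from classical solutions to all solutions by density. With
noise, $v$ is replaced by the right side of \eqref{bc}. In the rest of this
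section, $d=0$ and $n=0$.

We use the transforms $\hat f(\om)=\int_0^\infty e^{-i\om t}f(t)\dd t$ and
$\check\psi(\om)=\int_\R e^{i\om t}\psi(t)\dd t$. For $\Im\om$ sufficiently
negative,
\begin{equation}\label{lap}
\hat z(x,\om)=\frac{\varphi(x)}{D}\,\hat v+\frac iD\Big(\alpha(x)\int_0^x
\varphi z_0\dd\xi+\varphi(x)\int_x^1\alpha z_0\dd\xi\Big).
\end{equation}
Fix $M$ larger than a common growth bound of the semigroups $\T^p$, and let
$\Gamma$ be the positively oriented boundary of the half-strip
$\{\Re\om>-M,\ |\Im\om|<M\}$. By \eqref{est1} and \eqref{est3}, we can take
$M$ so large that $|D_p|\ge e^{|\Im\rho|}$ outside this half-strip. There,
$\varphi_p/D_p$ and $m_p$ are bounded uniformly in $p$. For
$\psi\in C_c^\infty(0,\infty)$ define
\[
O_p\psi=\frac1{2\pi}\int_\Gamma\check\psi(\om)\,
\frac{\varphi_p(\cdot,\om)}{D_p(\om)}\dd\om\ \in\ L^2[0,1].
\]
This is continuous in $p$, by dominated convergence. The function
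$\check\psi$ decays faster than any power in $\Im\om\ge-M$. Hence in the
Parseval and inversion formulas we may deform the line $\Im\om=-M$ into
$\Gamma$, and \eqref{lap} gives
\begin{align}
&\int\psi(t)z(1,t)\dd t=i\int_0^1z_0\,O_p\psi\dd x
&&\text{if }v=0,\label{obs}\\
&z(T)=O_p\psi&&\text{if }z_0=0,\ v(t)=\psi(T-t),\
\psi\in C_c^\infty(0,T).\label{con}
\end{align}

The next lemma and \eqref{obs} show that a smooth average of the free
output can be predicted from any time interval, without knowing $p$. It is
a form of the classical fact that a nonzero signal with semibounded
spectrum cannot vanish on an interval.

\begin{lemma}\label{lem-pred}
Let $\psi\in C_c^\infty(\R)$, let $I$ be a nonempty open interval and let
$\eta>0$. There is $\chi\in C_c^\infty(I)$ with
$\|\check\psi-\check\chi\|_{L^1(\Gamma)}<\eta$.
\end{lemma}

\begin{proof}
By a partition of unity, we may assume that the support of $\psi$ lies in
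an interval shorter than $I$. Let $f\in L^\infty(\Gamma)$ annihilate all
$\check\chi$ with $\chi\in C_c^\infty(I)$. The function
\[
t\mapsto\int_\Gamma e^{i\om t}\check\psi(\om)f(\om)\dd\om
\]
is continuous for $\Im t\ge0$ and holomorphic for $\Im t>0$, since
$\Re\om\ge-M$ and $|\Im\om|\le M$ on $\Gamma$. It vanishes on the real
interval of those $t$ for which $\psi(\cdot-t)$ is supported in $I$. By the
reflection principle it vanishes identically, in particular at $t=0$. The
Hahn--Banach theorem completes the proof.
\end{proof}

\begin{lemma}\label{lem-dense}
{\rm(i)} If $p\mapsto x_p\in L^2[0,1]$ is continuous on $\PP_R$ and
$\eta>0$, then there are finitely many $\psi_l\in C_c^\infty(0,1)$ and
$G_l\in C(\PP_R)$ such that $\|x_p-\sum_lG_l(p)O_p\psi_l\|<\eta$ for all
$p$.

{\rm(ii)} For each $x\in L^2[0,1]$, the map $p\mapsto\T^p_3x$ is
continuous.

{\rm(iii)} There is $n_*$ such that $\|\T^p_3x\|\le\frac18\|x\|$ for all
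$p\in\PP_R$ and all $x$ orthogonal to $e_0,\dots,e_{n_*}$.
\end{lemma}

\begin{proof}
First we show that, for fixed $p$, the vectors $O_p\psi$ with
$\psi\in C_c^\infty(0,1)$ are dense. Suppose that $\int z_0O_p\psi\dd x=0$
for all such $\psi$. By Lemma \ref{lem-pred} and \eqref{obs}, the free
solution satisfies $z(1,t)=0$ for almost all $t>0$. Then
$\hat z(\cdot,\om)$ solves $f''+(\om+ih)f=-iz_0$ with $f(1)=f'(1)=0$, so it
extends to an entire function of $\om$. By \eqref{lap} this function is
$O(1/|\rho|)$ on the large circles. Hence it vanishes, and $z_0=0$.

Now (i) follows from the continuity of $p\mapsto O_p\psi$ and a partition
of unity on $\PP_R$. By \eqref{con},
$\T^p_3O_p\psi=O_p[\psi(\cdot-3)]$, which is continuous in $p$. Together
with (i) and the uniform boundedness of $\T^p_3$, this gives (ii).

By \eqref{est2} and Rouch\'e's theorem, for all large $n$ (uniformly in
$p$), $D_p$ has a zero $\lambda_n+\zeta_n$ with $\zeta_n$ bounded and
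$\Im\zeta_n\ge2k-3R-1\ge4$. The corresponding eigenvector
$\sqrt2\varphi$ of $\T^p_3$ is $e_n+O(1/n)$. Therefore
\[
\|\T^p_3e_n-e^{3i(\lambda_n+\zeta_n)}e_n\|\le C/n .
\]
On the closed span of the $e_n$ with $n>n_*$, the operator $\T^p_3$ is thus
a diagonal operator of norm at most $e^{-12}$ plus an operator of
Hilbert--Schmidt norm $O(n_*^{-1/2})$. This proves (iii).
\end{proof}

\section{Simultaneous stabilization}

In this section $d=0$ and $n=0$. By a {\em procedure} we mean a finite
sequence of steps of the form \eqref{ctrl} that does not depend on $p$. It
starts from a number $\kappa\in\C$ held in the registers, and it leaves
there a result $\kappa'\in\C$. We call $G\in C(\PP_R)$ {\em realizable} if
for all $T,\eta>0$ there is a procedure of duration $T$ such that
\begin{equation}\label{real}
|\kappa'-G(p)\kappa|+\|v\|_{L^2(0,T)}\le\eta\,(|\kappa|+\|z_0\|)
\end{equation}
for all $p\in\PP_R$, $\kappa$ and $z_0$.

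\begin{proposition}\label{prop-real}
Every $G\in C(\PP_R)$ is realizable.
\end{proposition}

\begin{proof}
Constants and uniform limits of realizable functions are realizable. To
realize $\overline G$, apply a procedure for $G$ to $\overline\kappa$ and
conjugate the result. To realize a sum or a product, run two procedures of
duration $T/2$ in succession. By Lemma \ref{lem-wp}, the state at time
$T/2$ is $O(|\kappa|+\|z_0\|)$, so \eqref{real} is preserved. By the
Stone--Weierstrass theorem, it remains to find realizable functions that
separate points.

For $\psi\in C_c^\infty(0,\infty)$, consider the continuous function
\[
G_\psi(p)=\frac1{2\pi}\int_\Gamma\check\psi(\om)m_p(\om)\dd\om .
\]
If $G_\psi(p)=G_\psi(p')$ for all $\psi$, then the inverse transform of
$m_p-m_{p'}$ is a distribution supported at $t=0$. Thus $m_p-m_{p'}$ is a
polynomial. It tends to zero as $\om\to-i\infty$, so $m_p=m_{p'}$, and
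$p=p'$ by Lemma \ref{lem-BM}.

We show that $G_\psi$ is realizable. By Lemma \ref{lem-pred}, choose
$\chi\in C_c^\infty(T/4,T/2)$ with $|G_\chi-G_\psi|<\eta/4$ on $\PP_R$. Let
$f\in C_c^\infty(0,T/4)$ be nonnegative, with integral $1$. If $z_0=0$ and
$v=f(\cdot-T/2)$, then
\[
\int\chi(t-T/2)z(1,t)\dd t=\frac1{2\pi}\int_\Gamma\check\chi\,\hat f\,m_p\dd\om .
\]
As the support of $f$ shrinks to $0$, $\hat f$ tends to $1$ boundedly on
$\Gamma$. We fix $f$ such that the above number is within $\eta/4$ of
$G_\chi(p)$ for all $p$. Next we fix $\mu>0$ with
$\mu\|f\|_{L^2}\le\eta/2$. Finally, by Lemma \ref{lem-pred} and
\eqref{obs}, there is $\chi_-\in C_c^\infty(0,T/2)$ such that every free
solution satisfies
\[
\Big|\int\big(\chi(t-T/2)-\chi_-(t)\big)z(1,t)\dd t\Big|\le\mu\eta\|z_0\|.
\]
The procedure is
\[
v(t)=\mu\kappa f(t-T/2),\qquad
\kappa'=\frac1\mu\int_0^T\big(\chi(t-T/2)-\chi_-(t)\big)y_m(t)\dd t .
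\]
The input does not affect $y_m$ on the support of $\chi_-$, so
\eqref{real} follows by superposition.
\end{proof}

\begin{theorem}\label{thm-stab}
There is a controller $v={\mathcal K}y_m$ of the form \eqref{ctrl}, with
period $3$ and with all its registers cleared at the start of each period,
such that $\|z(3)\|\le\frac12\|z_0\|$ for all $p\in\PP_R$ and all $z_0$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem-dense}(i) to $x_p=e_n$ and to $x_p=\T^p_3e_n$, for
$n\le n_*$. By \eqref{obs}, the coefficients $\int z_0e_n\dd x$ are then
approximated, to within an arbitrarily small multiple of $\|z_0\|$, by
combinations of finitely many numbers
\[
\kappa_l=\int_0^1\psi_l(t)y_m(t)\dd t,\qquad \psi_l\in C_c^\infty(0,1),
\]
provided that $v=0$ on $(0,1)$. By \eqref{con}, the vectors $-\T^p_3e_n$
are approximately reached at time $3$ by combinations of the inputs
$\psi_l(3-t)$. All the coefficients are continuous in $p$. Using also Lemma
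\ref{lem-dense}(iii), we obtain finitely many $G_{ll'}\in C(\PP_R)$ such
that the input
\[
v(t)=\sum_{l,l'}G_{ll'}(p)\kappa_{l'}\psi_l(3-t),
\]
which is supported in $(2,3)$, gives $\|z(3)\|\le\frac14\|z_0\|$.

The controller records the $\kappa_l$ during $(0,1)$. During $(1,2)$ it
computes the products $G_{ll'}(p)\kappa_{l'}$ one after another, by
Proposition \ref{prop-real}. During $(2,3)$ it applies the above input with
the computed products. By \eqref{real} and Lemma \ref{lem-wp}, the
computation changes $z(3)$ by at most $C\eta\|z_0\|$, and we choose $\eta$
with $C\eta\le\frac14$.
\end{proof}

\section{Probing with bounded sensitivity to noise}

We now restore the disturbances and the noise, and we fix ${\mathcal K}$.
The {\em inner loop} with the {\em command} $\sigma=(v_c,y_c)$ is defined
by
\[
v=v_c+{\mathcal K}(y_m-y_c).
\]
The pair $o=(v,y_m)$ is available to the controller. Let $\|\cdot\|_l$ be
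the $L^2$ norm on $(3l,3l+3)$. By Theorem \ref{thm-stab} and Lemma
\ref{lem-wp},
\begin{equation}\label{iss}
\begin{array}{c}
\|z(3l+3)\|\le\frac12\|z(3l)\|+C\|(\sigma,d,n)\|_l,\\[2mm]
\displaystyle\sup_{3l\le t\le3l+3}\|z(t)\|+\|(o,y)\|_l\le
C\big(\|z(3l)\|+\|(\sigma,d,n)\|_l\big).
\end{array}
\end{equation}
We use commands of the form
\[
\sigma(t)=\sum_{j=1}^Jc_je^{i\om_jt}+\sigma_{\rm pr}(t),\qquad
{\bf c}=(c_1,\dots,c_J)\in(\C^2)^J .
\]
From now on, a procedure starts at a time $t_0\in3\Z$ and lasts a whole
number of periods of the inner loop. It leaves ${\bf c}$ unchanged,
generates the {\em probe} $\sigma_{\rm pr}$ and observes $o$. We denote by
$\nu$ the maximum of $\|n\|_l$ over its duration, and we put
\[
\Lambda=|\kappa|+\nu+a+|{\bf c}|+\|z(t_0)\| .
\]

\begin{definition}\label{def-cost}
A bounded function $G:\PP_R\to\C$ has {\em cost at most $K$} if for every
$\eta>0$ there is a procedure such that, for all $p\in\PP_R$ and all values
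of the data,
\begin{equation}\label{cost}
|\kappa'-G(p)\kappa|\le K\nu+\eta\Lambda,\qquad
\sup|\sigma_{\rm pr}|\le K(|\kappa|+\nu)+\eta\Lambda .
\end{equation}
A family of functions is {\em tame} if it is uniformly bounded and its
members have cost at most $K$, for a common $K$. A function is tame if it
forms a tame family by itself.
\end{definition}

The essential requirement is that $K$ does not depend on $\eta$.

\begin{lemma}\label{lem-tame}
Bounded families of constants are tame. If ${\mathcal T},{\mathcal T}'$ are
tame, then so are the following families:

{\rm(i)} ${\mathcal T}\cup{\mathcal T}'$, and the conjugates of the members
of ${\mathcal T}$;

{\rm(ii)} the series $\sum_l\mu_lG_l$ with $G_l\in{\mathcal T}$ and
constants $\mu_l$ satisfying $\sum_l|\mu_l|\le C$;

{\rm(iii)} the products $GG'$ with $G\in{\mathcal T}$,
$G'\in{\mathcal T}'$;

{\rm(iv)} all finite products of members of ${\mathcal T}$, if
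${\mathcal T}$ is bounded by some $\theta<1$;

{\rm(v)} the functions $1/G$ with $G\in{\mathcal T}$, if $|G|\ge c>0$ on
$\PP_R$ for all $G\in{\mathcal T}$.
\end{lemma}

\begin{proof}
Suppose that a fixed finite number of procedures, each with $\eta\le1$, are
run in succession. By \eqref{iss} and \eqref{cost}, the value of $\Lambda$
for each of them is at most a constant times the value for the combined
procedure, and the constant does not depend on $\eta$. Hence the terms
containing $\eta$ can be made as small as we wish, and we omit them below.
Let $K$ be a common bound for the costs.

Constants need no probe, and (i) is clear. For (ii), truncate the series,
the remainder being absorbed in $\eta\Lambda$. Apply the procedure for each
$G_l$ to $\kappa$, and combine the results. The error is at most $CK\nu$.
The probes have disjoint supports, so they are bounded by
$K(|\kappa|+\nu)$.

For a product of functions bounded by $\theta$, feed the result of each
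procedure into the next one. After $l$ steps the accumulated error is at
most $K\nu(1+\theta+\dots+\theta^{l-1})$, and the result is bounded by
$\theta^l|\kappa|$ plus this error. This proves (iii). If $\theta<1$, these
bounds are uniform in $l$, which proves (iv).

For (v), let $|G|\le A$ on ${\mathcal T}$ and choose $\theta\in(0,1)$ with
$1-c^2/A^2\le\theta^2$. The functions $X=(1-|G|^2/A^2)/\theta$ form a tame
family bounded by $\theta$, and
$1/G=\overline GA^{-2}\sum_{l\ge0}\theta^lX^l$. Apply (iv), (ii) and (iii).
\end{proof}

We call $\om\in\R$ {\em admissible} if none of the numbers $2\om$,
$\om\pm\om_j$ belongs to $\frac{2\pi}3\Z$. This excludes a countable set.
Let $Q_\om(p)$ be the orthogonal projection of $\C^2$ onto the line spanned
by $(D_p(\om),N_p(\om))$. This vector is nonzero by \eqref{bez}, so $Q_\om$
is continuous in $p$. For a positive integer $L$ we write
\[
\Av_\om f=\frac1{3L}\int_{t_0}^{t_0+3L}e^{-i\om(t-t_0)}f(t)\dd t .
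\]

\begin{lemma}\label{lem-Q}
The entries of the matrices $Q_\om$, for all admissible $\om$, form a tame
family. The continuous tame functions are dense in $C(\PP_R)$.
\end{lemma}

\begin{proof}
Let $n=0$ for the moment. By \eqref{iss}, to any $(\sigma,d)$ defined on
$\R$ with $\sup_l\|(\sigma,d)\|_l<\infty$ there corresponds a unique
bounded solution of the inner loop on $\R$. Denote its pair $o$ by
${\mathcal S}(\sigma,d)$. The operator ${\mathcal S}$ is real-linear and
commutes with the shift by $3$. So do its complex-linear part
${\mathcal S}^+f=\frac12({\mathcal S}f-i{\mathcal S}(if))$ and its
antilinear part ${\mathcal S}^-={\mathcal S}-{\mathcal S}^+$. Consequently,
if $f$ is a constant vector times $e^{i\om't}$, then
\[
({\mathcal S}^\pm f)(t+3)=e^{\pm3i\om'}({\mathcal S}^\pm f)(t).
\]
Summing a geometric series, we see that $\Av_\om{\mathcal S}^\pm f$ tends
to zero as $L\to\infty$, uniformly in $p$ and $t_0$, unless
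$\om\mp\om'\in\frac{2\pi}3\Z$.

Let $\om$ be admissible. For $x\in\C^2$ put
\[
\Pi_\om(p)x=\Av_\om{\mathcal S}^+(xe^{i\om(\cdot-t_0)},0).
\]
This is a complex $2\times2$ matrix that does not depend on $L$ or $t_0$.
By \eqref{iss} it is bounded uniformly in $\om$ and $p$. Averaging
\eqref{green} and letting $L\to\infty$ shows that the range of $\Pi_\om$
lies in the line spanned by $(D,N)$. If $x$ belongs to this line, then the
bounded solution is a multiple of $\varphi e^{i\om t}$, for which $y_m=y_c$
and $o=\sigma$. Hence $\Pi_\om$ is a projection onto this line, and
\begin{equation}\label{Q}
Q_\om=\Pi_\om\Pi_\om^*/{\rm tr}(\Pi_\om\Pi_\om^*),\qquad
{\rm tr}(\Pi_\om\Pi_\om^*)\ge1 .
\end{equation}

Now consider the following procedure, in the presence of noise. Apply the
probe $\kappa xe^{i\om(t-t_0)}$ for $L$ periods, where $x$ is a standard
basis vector, and return a component of $\Av_\om o$. The signal $o$ is the
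sum of three terms: the bounded response to the harmonic signals, a
transient that decays geometrically, and the response to $n$ from the zero
state. By \eqref{iss}, the last term contributes at most $C\nu$ to
$\Av_\om o$, where $C$ is independent of $\om$ and $L$. Therefore
\[
|\Av_\om o-\kappa\Pi_\om(p)x|\le C\nu+C_\om\Lambda/L .
\]
Since $L$ may depend on $\om$ and $\eta$, the entries of all the $\Pi_\om$
form a tame family. By \eqref{Q} and Lemma \ref{lem-tame}, so do those of
all the $Q_\om$.

If $Q_\om(p)=Q_\om(p')$ for all admissible $\om$, then
$N_pD_{p'}=N_{p'}D_p$, so $p=p'$ by Lemma \ref{lem-BM}. The density
statement follows from the Stone--Weierstrass theorem.
\end{proof}

The matrix $Q_\om$ gives only the direction of the vector $(D,N)$. To
control $z(0,t)$ we need the vector itself, and this depends on the
directions at all frequencies. The next result is the main step towards
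the square root law.

\begin{proposition}\label{prop-key}
For each $\om\in\C$, the functions $p\mapsto D_p(\om)$, $N_p(\om)$,
$E_p(\om)$, $F_p(\om)$ are tame.
\end{proposition}

\begin{proof}
Choose $1<\zeta_1<\zeta_2<2$ such that all the {\em nodes}
$\om_{n\iota}=\lambda_n+\zeta_\iota$ ($n\ge0$, $\iota=1,2$) are admissible.
At the nodes, $D$ and $N$ are uniformly bounded, $|D|^2+|N|^2\ge c$ and
$|\Delta|\asymp1$. This follows from \eqref{est1}--\eqref{est3} and
\eqref{bez}.

\smallskip
{\em Step 1: measurable coefficients.} There are $\tau_{n\iota}\in
C(\PP_R)$ with $|\tau_{n\iota}|\asymp1$ such that the functions
\[
\tilde D_{n\iota}=\tau_{n\iota}D(\om_{n\iota}),\qquad
\tilde N_{n\iota}=\tau_{n\iota}N(\om_{n\iota})
\]
form a tame family. For large $n$ take the second column of
$Q_{\om_{n\iota}}$. Then $\tau=\overline N/(|D|^2+|N|^2)$, and $|N|\to1$ by
\eqref{est2}. At each of the finitely many other nodes, apply
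$Q_{\om_{n\iota}}$ to a continuous tame approximation of $(D,N)$, which
exists by Lemma \ref{lem-Q}. If the approximation is close enough, then
$|\tau-1|\le\frac12$.

For a bounded sequence $\theta=(\theta_l)_{l\ge0}$,
$\theta_l=(\theta_l',\theta_l'')\in\C^2$, define
\begin{equation}\label{L}
({\bf L}(p)\theta)_{n\iota}=\sum_{l\ge0}
\frac{\tilde N_{n\iota}(p)\theta_l'-\tilde D_{n\iota}(p)\theta_l''}
{\om_{n\iota}-\lambda_l}.
\end{equation}

\smallskip
{\em Step 2: ${\bf L}(p)$ is injective.} Let ${\bf L}(p)\theta=0$, and
consider the entire functions
\[
U=\Delta\sum_l\frac{\theta_l'}{\om-\lambda_l},\qquad
V=\Delta\sum_l\frac{\theta_l''}{\om-\lambda_l}.
\]
On the $n$-th large circle, $\sum_l|\om-\lambda_l|^{-1}=O(n^{-1}\log n)$, so
$U/\Delta$ and $V/\Delta$ tend to zero there. The function $NU-DV$ vanishes
at the nodes. These are exactly the zeros of
$\Delta(\om-\zeta_1)\Delta(\om-\zeta_2)$, and they are simple. By
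\eqref{est1} and \eqref{circ}, the entire function
\[
\frac{NU-DV}{\Delta(\om-\zeta_1)\Delta(\om-\zeta_2)}
\]
tends to zero on the large circles. Hence $NU=DV$. Since $N$ and $D$ have
no common zero, $U/D$ is entire, and it too tends to zero on the large
circles. Thus $U=V=0$ and $\theta=0$.

\smallskip
{\em Step 3: if $\theta(p)$ is a bounded sequence for each $p$, and the
components of ${\bf b}={\bf L}\theta$ form a tame family, then so do the
components of $\theta$.} Write ${\bf L}$ as a matrix of $2\times2$ blocks
${\bf L}_{nl}$. By \eqref{est2},
\begin{align*}
\det{\bf L}_{nn}&=\frac{\tau_{n1}\tau_{n2}}{\zeta_1\zeta_2}
\big(N(\om_{n2})D(\om_{n1})-N(\om_{n1})D(\om_{n2})\big)\\
&=\frac{\tau_{n1}\tau_{n2}}{\zeta_1\zeta_2}
\Big(\frac{\zeta_2-\zeta_1}2+O(1/n)\Big).
\end{align*}
By Lemma \ref{lem-tame}, the entries of ${\bf L}_{nn}^{-1}$, for all large
$n$, form a tame family. Hence so do the entries of
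$(\lambda_n-\lambda_l){\bf L}_{nn}^{-1}{\bf L}_{nl}$, for all large $n$ and
all $l\ne n$. Moreover,
\begin{equation}\label{row}
\sum_{l\ne n}|\lambda_n-\lambda_l|^{-1}\to0\qquad\text{as }n\to\infty .
\end{equation}

Split $\theta=(\theta^-,\theta^+)$ according to whether $l<n_0$ or
$l\ge n_0$, with $n_0$ large. Multiplying the block equations with
$n\ge n_0$ by ${\bf L}_{nn}^{-1}$, we obtain
\[
\theta^+={\bf b}'+Y'\theta^-+Y\theta^+,
\]
where the entries of ${\bf b}'$ and of $Y'$ form tame families, and $Y'$
has $2n_0$ columns. The scalar entries of $Y$ have the form
$\mu_{st}X_{st}(p)$. Here the $X_{st}$ belong to a tame family bounded by
$\frac12$ and independent of $n_0$, and the $\mu_{st}\ge0$ are constants. By
\eqref{row} we can fix $n_0$ so that $\sum_t\mu_{st}\le\frac12$ for all $s$.

If ${\bf f}$ is a sequence whose components form a tame family, then
\[
\big((I-Y)^{-1}{\bf f}\big)_{s_0}=\sum_{m\ge0}\ \sum_{s_1,\dots,s_m}
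\mu_{s_0s_1}\cdots\mu_{s_{m-1}s_m}\,X_{s_0s_1}\cdots X_{s_{m-1}s_m}
{\bf f}_{s_m}.
\]
The constant coefficients here have sum at most $2$. By parts (iv), (iii)
and (ii) of Lemma \ref{lem-tame}, the components of $(I-Y)^{-1}{\bf f}$
form a tame family.

Substitute $\theta^+=(I-Y)^{-1}({\bf b}'+Y'\theta^-)$ into the first $2n_0$
scalar equations. The weights $1/(\om_{n\iota}-\lambda_l)$ are summable in
$l$, so we get a square system $S(p)\theta^-={\bf b}''(p)$ with tame
entries on both sides. The matrix $S(p)$ is invertible by Step 2. It is
continuous in $p$, since its entries are uniformly convergent series of
continuous functions. Thus $|\det S|$ has a positive minimum on $\PP_R$. By
Cramer's rule and Lemma \ref{lem-tame}(v), the components of $\theta^-$ are
tame. Hence those of $\theta^+$ form a tame family.

\smallskip
{\em Step 4: the equations for $D,N,E,F$.} Let $f$ be an entire function
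with $|f|\le Ce^{|\Im\rho|}$. Then $f/\Delta$ tends to zero on the large
circles, so the residue theorem gives
\begin{equation}\label{ML}
f(\om)=\sum_{l\ge0}\frac{\Delta(\om)}{\om-\lambda_l}\,f_l,\qquad
f_l=\frac{f(\lambda_l)}{\Delta'(\lambda_l)}.
\end{equation}
The sequence $(f_l)$ is bounded, since $|\Delta'(\lambda_l)|\ge\frac12$.
The weights in \eqref{ML} are absolutely summable for each $\om$, and
uniformly so over the nodes. By \eqref{est1}, we may use \eqref{ML} for
$f=D-\Delta$, $N$, $E$ and $F$.

For $\theta_l=((D-\Delta)_l,N_l)$, formulas \eqref{L} and \eqref{ML} give
\[
({\bf L}\theta)_{n\iota}=\tau_{n\iota}\,
\frac{N(D-\Delta)-DN}{\Delta}(\om_{n\iota})=-\tilde N_{n\iota}.
\]
By Step 3, the components of $\theta$ form a tame family. By \eqref{ML},
$D(\om)$ and $N(\om)$ are tame for each $\om$, and their values at all the
nodes form a tame family. The same is then true of
\[
\tau_{n\iota}=\frac{\tilde D_{n\iota}\overline{D(\om_{n\iota})}+
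\tilde N_{n\iota}\overline{N(\om_{n\iota})}}
{|D(\om_{n\iota})|^2+|N(\om_{n\iota})|^2}.
\]
Finally, for $\theta_l=(E_l,F_l)$, the identity \eqref{bez} gives
$({\bf L}\theta)_{n\iota}=\tau_{n\iota}/\Delta(\om_{n\iota})$. Another use
of Step 3 and \eqref{ML} shows that $E(\om)$ and $F(\om)$ are tame.
\end{proof}

\section{Output feedback regulation}

From now on the constants may depend on $\PP$, but not on $\eps$. For
$p\in\PP$, let $z_j^*$ be the solution of the {\em regulator equations}
\[
f''+(\om_j+ih)f=-i\delta_{1j}w_jg,\qquad f'(0)+iqf(0)=\delta_{2j}w_j,\qquad
C_ef=r_j .
\]
The first two equations determine $f$ up to a multiple of
$\varphi(\cdot,\om_j)$, so $z_j^*$ exists and is unique by \eqref{solv}. Put
\[
c_j^*=\big((z_j^*)'(1)+ikz_j^*(1),\ z_j^*(1)\big)=r_jH_j(p)+w_jH_j'(p).
\]
The functions $H_j,H_j':\PP\to\C^2$ defined in this way are continuous.

With the command $\sigma^*=\sum_jc_j^*e^{i\om_jt}$ and without noise, the
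function $z^*=\sum_jz_j^*e^{i\om_jt}$ solves the inner loop, and it has
$y_m=y_c$ and $y=r$. Therefore $\tilde z=z-z^*$ solves the inner loop with
the command $\sigma-\sigma^*$, the noise $n$ and no disturbance, and its
regulated output is $e$. In particular, \eqref{iss} applies to it.

Define continuous $2\times3$ matrix functions on $\PP$ by
\[
{\bf G}_j=\Big[\,H_j\ \ \ \frac{N(\om_j)}{b_j}H_j'\ \ \
-\frac{D(\om_j)}{b_j}H_j'\,\Big],
\]
where the last two columns are zero if $\delta_{1j}=\delta_{2j}=0$. In the
far end case we have $b_j=1$ and $z_j^*=r_j\varphi+w_j\vartheta$, so that
$H_j=(D,N)$ and $H_j'=(E,F)$, evaluated at $\om_j$. In that case the
entries of ${\bf G}_j$ are tame, by Proposition \ref{prop-key}.

\begin{theorem}\label{thm-reg}
Let $\PP\subset\PP_R$ be compact and assume \eqref{solv}. For every
$\eps\in(0,1]$ there are a periodic controller \eqref{ctrl} and a number
$\gamma_\eps$ such that, for all $p\in\PP$, the following holds.

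{\rm(i)} For $d=r=n=0$ the closed-loop system is exponentially stable,
uniformly in $p$. For arbitrary amplitudes, its state is bounded whenever
$\sup_l\|n\|_l<\infty$.

{\rm(ii)} For all initial states, all amplitudes and all noises,
\begin{equation}\label{main}
\asn e\le\eps a+\gamma_\eps\asn n .
\end{equation}

In the far end case, with $\PP=\PP_R$, one can take $\gamma_\eps=C/\eps$,
where $C$ depends only on $R$ and on the frequencies $\om_j$.
\end{theorem}

\begin{proof}
It suffices to prove \eqref{main} with $C\eps a$ in place of $\eps a$, for
all sufficiently small $\eps$. By Lemma \ref{lem-Q} and the Tietze
extension theorem, there are matrices $\tilde{\bf G}_j$ that are within
$\eps$ of ${\bf G}_j$ on $\PP$ and whose entries have cost at most some
$K\ge1$. In the far end case we take $\tilde{\bf G}_j={\bf G}_j$, so that
$K$ is independent of $\eps$.

We describe one period $[t_0,t_0+T]$ of the regulator, where $T$ is a
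multiple of $3$. The only numbers carried over from the previous period are
the $c_je^{i\om_jt_0}$. Throughout the period, the inner loop receives the
command $\sum_jc_je^{i\om_jt}+\sigma_{\rm pr}$. Let $\nu$ be the maximum of
$\|n\|_l$ over the period, and put
\[
\Lambda_0=a+\nu+\|\tilde z(t_0)\|+|{\bf c}-{\bf c}^*|.
\]
Note that $\|z^*(t)\|+|{\bf c}^*|\le Ca$.

\smallskip
{\em First phase.} For $L$ periods of the inner loop there is no probe, and
the controller records
\[
X_j=\big(r_je^{i\om_jt_0},\ \Av_{\om_j}v,\ \Av_{\om_j}y_m\big)\in\C^3 .
\]
The first component is an integral of $r$ against a fixed function, because
the exponentials $e^{i\om_jt}$ are linearly independent on any interval. By
\eqref{iss}, $|X_j|\le C\Lambda_0$ and $\|z(t)\|\le C\Lambda_0$ in this
phase. Averaging \eqref{green} with $\om=\om_j$ gives
\[
\big|N(\om_j)\Av_{\om_j}v-D(\om_j)\Av_{\om_j}y_m-b_jw_je^{i\om_jt_0}\big|
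\le C\nu+C\Lambda_0/L .
\]
We choose $L\ge1/\eps$. Then $2^{-L}\le\eps$ and
\begin{equation}\label{ph1}
|\tilde{\bf G}_j(p)X_j-c_j^*e^{i\om_jt_0}|\le C(\nu+\eps\Lambda_0).
\end{equation}

\smallskip
{\em Second phase.} The controller computes the vectors
$\tilde{\bf G}_j(p)X_j$ by running $6J$ procedures from Definition
\ref{def-cost}, one for each matrix entry. Each component of $X_j$ is
multiplied by $\eps/K$ before it enters a procedure, and the result is
multiplied by $K/\eps$. In every one of these procedures we have
$\Lambda\le C_K\Lambda_0$, where $C_K$ does not depend on $\eta\le1$. We
take $\eta\le\eps^2/(KC_K)$. Then \eqref{cost} gives
\begin{equation}\label{ph2}
\sup|\sigma_{\rm pr}|\le C\eps\Lambda_0+K\nu,
\end{equation}
and each vector $\tilde{\bf G}_j(p)X_j$ is computed with an error of at most
$C(\eps\Lambda_0+K^2\nu/\eps)$. At the time $t_0+T$, the computed vector is
multiplied by $e^{i\om_jT}$ and stored as the new value of
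$c_je^{i\om_j(t_0+T)}$. All other registers are cleared. Together with
${\mathcal K}$, this is a periodic controller of the form \eqref{ctrl}.

\smallskip
{\em Closed-loop estimate.} By \eqref{ph1}, the new coefficients satisfy
\[
|{\bf c}^{\rm new}-{\bf c}^*|\le C(\eps\Lambda_0+K^2\nu/\eps).
\]
Applying \eqref{iss} to $\tilde z$, and using \eqref{ph2} and
$2^{-L}\le\eps$, we get
\[
\|\tilde z(t_0+T)\|\le C_1|{\bf c}-{\bf c}^*|+C(\eps\Lambda_0+K\nu)
\]
for some $C_1\ge1$. Put $V=\|\tilde z(t_0)\|+4C_1|{\bf c}-{\bf c}^*|$, and
let $V^{\rm new}$ be the same quantity one period later. Since
$\Lambda_0\le a+\nu+V$, we have
\[
V^{\rm new}\le(\tfrac14+C\eps)V+C(\eps a+K^2\nu/\eps).
\]
Thus, for all sufficiently small $\eps$,
\begin{equation}\label{rec}
V^{\rm new}\le\tfrac12V+C(\eps a+K^2\nu/\eps).
\end{equation}
Again by \eqref{iss} and \eqref{ph2}, on each period $[3l,3l+3]$ of the
inner loop contained in $[t_0,t_0+T]$,
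\begin{equation}\label{within}
\sup_t\|\tilde z(t)\|+\|e\|_l+\|o-\sigma^*\|_l\le C(V+\eps a+K^2\nu/\eps).
\end{equation}
During the period, all registers are bounded by a multiple of $\Lambda_0$,
where the multiple depends on the controller. Now (i) follows from
\eqref{rec} and \eqref{within}. The upper limit of $\nu$ along the
successive periods is at most $\sqrt3\,\asn n$. Hence the same two
inequalities give $\asn e\le C(\eps a+K^2\asn n/\eps)$. This proves (ii)
and the last statement.
\end{proof}

\begin{remark}\label{rem-known}
If $p$ is known, the ${\bf G}_j$ are constant matrices and the second phase
needs no probe. The same proof then gives $\asn e\le\eps a+C\asn n$, with
$C$ independent of $\eps$.
\end{remark}

The constants in \eqref{rec} and \eqref{within} do not depend on $\eps$.
This allows us to remove both the residual error and the bound $R$.

\begin{corollary}\label{cor-exact}
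Consider the far end case, and let $\bar\nu(t)>0$ be a given function that
tends to zero as $t\to\infty$. There is a controller of the form
\eqref{ctrl}, with a piecewise constant gain $k$ and a number of registers
that is finite at each time, with the following property. For all
$h\in L^\infty(0,1)$ and $q\in\C$, all initial states, all amplitudes and
all noises with $\|n\|_{L^2(t,t+1)}=O(\bar\nu(t))$,
\[
\lim_{t\to\infty}\|z(t)-z^*(t)\|=0\qquad\text{and}\qquad\asn e=0 .
\]
\end{corollary}

\begin{proof}
In stage $m=1,2,\dots$ we run, for $l_m$ periods, the regulator constructed
above for $R=m$ and $\eps=\eps_m$, with its gain $k_m$. At the end of the
stage, each $c_j=(v_c,y_c)$ is replaced by $(v_c+i(k_{m+1}-k_m)y_c,\,y_c)$.
The vector $c_j^*$ transforms in the same way, and $z^*$ does not depend on
$k$. Let $Z_m$ be the value of $\|\tilde z\|+|{\bf c}-{\bf c}^*|$ at the
start of stage $m$, and let $\nu_m$ be the maximum of $\|n\|_l$ in that
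stage, with time counted from its start. By \eqref{rec} and \eqref{within}
there are constants $C_m\ge1$, independent of $\eps_m$ and $l_m$, such that
for $p\in\PP_m$ we have
\[
Z_{m+1}\le C_m\big(2^{-l_m}Z_m+\eps_ma+\nu_m/\eps_m\big),
\]
while $\|\tilde z(t)\|$ and $\|e\|_l$ are bounded in stage $m$ by
$C_m(Z_m+\eps_ma+\nu_m/\eps_m)$.

First choose all the $\eps_m$, small enough for \eqref{rec} to hold and
such that $C_m\eps_m\le1/(2mC_{m+1})$. Then choose each $l_m$ so large that
$2^{-l_m}\le\eps_m$ and that $\bar\nu\le\eps_{m+1}^2$ after the end of stage
$m$. Any given $p$ lies in $\PP_m$ for all large $m$, and the closed-loop
system is well-posed in the earlier stages. For large $m$ we obtain
\[
C_{m+1}Z_{m+1}\le(Z_m+a')/(2m),
\]
where $a'$ is independent of $m$. Hence $(Z_m)$ is bounded, and then
$C_mZ_m\to0$. Since also $C_m\eps_m\to0$, the conclusion follows.
\end{proof}

\section{The lower bound}

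In this section we consider the far end case. A {\em causal controller} is
any causal map from $(y_m,r)$ to $u$ for which the closed-loop equations
always have a unique solution with $u\in L^2_{loc}[0,\infty)$. It may be
nonlinear, time-varying and infinite-dimensional. Define
\[
{\mathcal E}(\nu)=\inf_{\text{causal controllers}}\
\sup\big\{\asn e\ \big|\ p\in\PP_R,\ z_0\in L^2[0,1],\ a\le1,\
\asn n\le\nu\big\}.
\]

\begin{theorem}\label{thm-sqrt}
In the far end case there are $c,C>0$, depending only on $R$ and on the
frequencies $\om_j$, such that
\[
c\sqrt\nu\le{\mathcal E}(\nu)\le C\sqrt\nu\qquad\text{for all }\nu\in(0,1].
\]
The upper bound is attained by a periodic linear controller \eqref{ctrl}.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm-reg} with $\eps=\sqrt\nu$. For the
lower bound we construct two plants that need different inputs, but that
are hard to tell apart as long as one of them is well regulated.

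\smallskip
{\em Step 1: the two plants.} Let $p_0=(0,0)$, and mark its functions by
the subscript $0$, so that $\varphi_0=\cos\rho x$. Choose
$x_0\in(0,\frac12]$ such that $\varphi_0(\cdot,\om_1)$ has no zero in
$[0,x_0]$. Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to
$1$ on $[x_0,1]$. For $\eta\in(0,1]$ put
\[
f_\eta=(1+\eta\chi)\varphi_0(\cdot,\om_1),\qquad
h_\eta=i\,\frac{f_\eta''+\om_1f_\eta}{f_\eta}\ \text{ on }[0,x_0],\qquad
h_\eta=0\ \text{ on }(x_0,1].
\]
Then $\|h_\eta\|_\infty\le C\eta$, so $p_1=(h_\eta,0)\in\PP_R$ for small
$\eta$. Marking the functions of $p_1$ by the subscript $1$, we have
$\varphi_1(\cdot,\om_1)=f_\eta$, and therefore
\begin{equation}\label{same}
(D_1,N_1)(\om_1)=(1+\eta)\,(D_0,N_0)(\om_1).
\end{equation}

If $D_0(\om)=0$, then multiplying \eqref{ode} by $\overline{\varphi_0}$ and
integrating gives $\Im\om\,\|\varphi_0\|^2=k|\varphi_0(1)|^2>0$. For large
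$|\om|$ with $\Im\om\le1$ we have $|D_0|\ge ce^{|\Im\rho|}$. This follows
from \eqref{est1} and \eqref{est3} when $\om$ is far from all the
$\lambda_n$, and from \eqref{est2} otherwise. Hence, for some
$\mu\in(0,1)$, we have $|D_0|\ge ce^{|\Im\rho|}$ on the whole half-plane
$\Im\om\le\mu$. By \eqref{volt}, $|D_1-D_0|\le C\eta e^{|\Im\rho|}$. So
there is $\eta_0>0$ such that, for $\eta\le\eta_0$, $p_1\in\PP_R$ and $D_1$
satisfies a lower bound of the same form.

Consider the functions
\[
U=\frac{D_0}{D_1},\qquad
W=\frac{N_1D_0-N_0D_1}{D_1}=\frac i{D_1}\int_0^{x_0}h_\eta\varphi_0\varphi_1\dd x .
\]
Since $x_0\le\frac12$, we have $|\varphi_0\varphi_1|\le Ce^{|\Im\rho|}$ on
$[0,x_0]$. Together with \eqref{same}, this gives
\begin{equation}\label{UW}
|U|\le C,\quad|W|\le C\eta\quad\text{for }\Im\om\le\mu,\qquad
U(\om_1)=\frac1{1+\eta},\quad W(\om_1)=0 .
\end{equation}

We denote by $W$ also the causal time-invariant operator with this transfer
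function. It is bounded on $L^2$ with the weight $e^{\mu t}$. Cutting a
signal $f$ into pieces of unit length, we get
$\asn{Wf}\le C\sup|W|\,\asn f$, where the supremum is over $\Im\om\le\mu$.
For $r=e^{i\om_1t}$ ($t\ge0$), the signal $Wr-W(\om_1)r$ lies in
$L^2[0,\infty)$, because its transform is in the Hardy space. The same
statements hold for $U$.

\smallskip
{\em Step 2: two experiments with the same data.} Suppose that some causal
controller has a worst-case error of at most $\eps$, where $\eps>0$. Apply
it to $p_0$, with $r=e^{i\om_1t}$, $d=0$, $n=0$ and $z_0=0$. Denote the
resulting signals by $z^0,y^0,u$ and $y_m$, and put $v=u+iky_m$. Then
$\asn{y^0-r}\le\eps$.

Let $z^1$ be the solution for the plant $p_1$ with zero initial state, no
disturbance and $z^1_x(1,t)+ikz^1(1,t)=v(t)$, and put $y^1=z^1(0,\cdot)$. By
\eqref{lap} and causality,
\[
y^1=Uy^0,\qquad z^1(1,\cdot)-z^0(1,\cdot)=Wy^0 .
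\]
Define $n_2=-Wy^0$ and $n_1=ikn_2$. Then $z^1(1,\cdot)+n_2=y_m$ and
$z^1_x(1,\cdot)=u+n_1$. Thus $z^1$, with the same $u$ and $y_m$, is the
closed-loop solution for $p_1$ with the noise $n$. Writing $y^0=r+(y^0-r)$
and using \eqref{UW}, we find
\[
\asn n\le C_2\eta\eps,\qquad
\asn{y^1-r}\ge\frac\eta{1+\eta}-C_3\eps\ge\frac\eta2-C_3\eps .
\]

Now let $\eps=c\sqrt\nu$ and $\eta=2(C_3+2)\eps$. If $c$ is small enough,
then $\eta\le\eta_0$ and $C_2\eta\eps\le\nu$ for all $\nu\in(0,1]$. The
second experiment is then among those in the definition of
${\mathcal E}(\nu)$, and its error is at least $2\eps$. This is a
contradiction.
\end{proof}

In particular, if any causal controller satisfies \eqref{main} on $\PP_R$
with a small $\eps>0$, then taking $\nu=(2\eps/c)^2$ gives
$\gamma_\eps\ge c^2/(4\eps)$. So the growth of $\gamma_\eps$ in Theorem
\ref{thm-reg} is optimal in the far end case. Likewise, exact regulation as
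in Corollary \ref{cor-exact} cannot be combined with a finite gain from the
noise to the error.

\begin{remark}\label{rem-lti}
Time-invariant controllers that are linear over $\C$, such as those of
\cite{ZW}, cannot reach an arbitrarily small error even without noise. At
each frequency, such a controller (with or without an internal loop)
imposes one linear relation $Xu=Yy_m+Zr$. Exponential stability of the loop
requires $X\varphi'(1)-Y\varphi(1)\ne0$ at real frequencies, so this
relation and the plant determine the steady state. By \eqref{same}, the
plants $p_0$ and $p_1$ then have the same steady-state $u$ and $y_m$ for
$r=e^{i\om_1t}$, and $y^1=y^0/(1+\eta)$. Taking $\eta=\eta_0$, we see that
the error for one of the two plants is at least $\eta_0/(2+\eta_0)$.
\end{remark}

\end{document}
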